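# An Approximation Scheme for Average Cost Service Allocation with Bounded Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider servers shared by many heterogeneous classes that deteriorate when unattended, such as finite-buffer queues or machines. Each class has a bounded number of ordered states, monotone dynamics and costs, and arrival and service rates that each vary by a bounded factor across its states. Rates and costs may differ arbitrarily between classes. For any number of servers, we give a polynomial-time approximation scheme for the long-run average *savings*, that is, the reduction in cost relative to never serving. The scheme returns a policy and a bound on optimal savings that agree to within a factor \(1-\epsilon\). It covers the heterogeneous machine repairman problem and the multiclass queue with bounded buffers and arbitrary nondecreasing holding costs. For overloaded single-server queues with comparable costs per unit of load, the guarantee also holds for the cost itself. The main step shows that lightly loaded classes of similar shape can be merged in order of arrival rate, even when the merged rates differ by arbitrarily large factors.

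*Keywords:* restless bandits, multiclass queues, machine repair, average cost, approximation schemes.

## 1. Introduction

Allocating service among competing queues or machines is a basic stochastic dynamic program (DP), and its state space grows exponentially with the number of classes. The usual approach is to simulate a heuristic and compare it with a bound. When the two disagree, one would like a procedure that is guaranteed to close the gap without enumerating the states.

Brown and Haugh (2017) (hereafter, BH) obtain small gaps for an overloaded queue with 16 classes and buffers of size nine. They group classes in a Lagrangian relaxation, and they reformulate the state transitions so that only a few classes remain under control. They suggest that better groupings may exist, and they identify average cost problems as a remaining challenge. This raises the question we study: can grouping and reformulation reach any prescribed accuracy while tracking only a bounded number of classes at a time?

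We show that they can, for the long-run average savings and a fixed bound on buffer sizes. The result holds for a larger family of restless bandits with bounded, monotone, deteriorating classes. Two changes to the approach of BH are needed. First, the tracked classes are allowed to change over time. Second, lightly loaded classes are merged into artificial classes, in order of arrival rate.

The second change is the main difficulty. Many small classes may together use most of the server although no two operate on the same time scale, so rounding does not reduce them to a few types. We use the fact that a bounded supply of service can fluctuate substantially on only a bounded number of time scales. A population spread over many scales can therefore use such a supply almost as well as a steady one.

The result has three limitations. The degree of the polynomial depends on the accuracy and the buffer bound, and is far too large for practical use. The relative guarantee concerns savings, and transfers to costs only under an additional condition. We also do not treat discounted costs.

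### 1.1. Literature Review and Outline

Whittle (1988) introduced restless bandits and their Lagrangian relaxation, and Papadimitriou and Tsitsiklis (1999) showed that the general problem is PSPACE-hard. Asymptotic optimality is known, under various conditions, when the number of servers grows with the number of classes (Weber and Weiss 1990, Hong et al. 2023, 2026). Those results do not apply to a single server.

For one server, van Mieghem (1995) proves heavy traffic optimality of the generalized \(c\mu\) rule, and Ansell et al. (2003) and Niño-Mora (2006) develop index heuristics. Glazebrook et al. (2005) develop index heuristics for machine maintenance. For the heterogeneous repairman problem, priority rules are known to be optimal under ordering conditions on the parameters (Koole and Vrijenhoek 1996, Iravani and Kolfal 2005).

The closest approximation results we know are the following. Guha, Munagala, and Shi (2010) obtain factors of about two for several families of restless bandits, including a machine replenishment model. Kleinberg and Immorlica (2018) give an approximation scheme for recharging bandits, whose states evolve deterministically; they also separate frequently and rarely served arms. We know of no earlier approximation scheme for the model here, even for two-state machines.

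We borrow the shifting technique of Hochbaum and Maass (1985), the linear grouping of Fernandez de la Vega and Lueker (1981), and an elementary Littlewood–Paley estimate (Stein 1970). Letting real arms follow independent simulated arms is an idea used by Hong et al. (2023).

Section 2 presents the model and the reformulations. Section 3 states the main results, Section 4 applies them, and Section 5 concludes. Appendix A contains the proofs for one server, and Appendix B extends them to any number of servers.

## 2. Problem Formulation

### 2.1. The Primal Dynamic Program

There are \(I\) classes and \(m\) servers, and time is continuous. Class \(i\) has a *level* \(y_i\in\{0,\dots,B_i\}\), where \(0\) is worst. In a queue, the level is the number of free buffer slots.

*Arrivals* occur at rate \(\lambda_i>0\) and change the level according to a stochastic matrix \(P_i\). A nonanticipative policy chooses *efforts* \(a_i(t)\in[0,1]\) with \(\sum_i a_i(t)\le m\). *Completions* occur at rate \(\nu_ia_i(t)\), where \(\nu_i>0\), and change the level according to a stochastic matrix \(Q_i\). After uniformization, fractional efforts are probabilities of serving a class.

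Let \(r_i(y)\) be the cost rate of class \(i\) at level \(0\) minus its cost rate at level \(y\).

**Assumption 2.1.** For an integer \(B\ge2\) and every class \(i\):

(i) \(1\le B_i\le B\), and \(r_i\) is nondecreasing.

(ii) The rows of \(P_i\) and of \(Q_i\) are stochastically nondecreasing in the level.

(iii) An arrival never raises the level, and lowers each positive level with probability at least \(1/B\). A completion never lowers the level, and raises each level below \(B_i\) with probability at least \(1/B\).

The *savings* of a policy \(\mu\) are
\[
J_\mu:=\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_i r_i(y_i(t))\,dt,
\]
and \(J^*\) denotes their maximum. Maximizing savings is equivalent to minimizing average cost.

Define the *load* \(\rho_i:=\lambda_i/\nu_i\), and put \(R_i:=r_i/\rho_i\) and \(w_i:=R_i(B_i)\). We write \(\rho(\mathcal S)\) for the total load of a set of classes, and \(G_i\) for the savings of class \(i\) under constant effort one. For a nonnegative process \(u\), let \(\langle u\rangle:=\limsup_T T^{-1}\mathbb E\int_0^Tu\,dt\).

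Levels are bounded, so their long-run drift is zero. Assumption 2.1(iii) therefore gives, under every policy,
\[
\rho_i\langle 1_{\{y_i>0\}}\rangle\le B^2\langle a_i\rangle,
\qquad
\langle a_i1_{\{y_i<B_i\}}\rangle\le B^2\rho_i. \tag{1}
\]
In particular, constant effort \(a\) gives class \(i\) savings of at least
\[
(1-B^2\rho_i/a)\,\rho_iw_i. \tag{2}
\]
We take \(m=1\) except in Theorem 3.1 and Appendix B.

### 2.2. Grouped Lagrangian Relaxations and Review of BH

BH partition the classes into groups, give each group its own server, and charge a price \(\ell\ge0\) for effort. The average cost version of their bound is
\[
J^*\le \min_{\ell\ge0}\Big\{\ell+\sum_{\text{groups}}\max\big(\text{savings}-\ell\cdot\text{average effort}\big)\Big\}. \tag{3}
\]
Larger groups tighten (3), but choosing the groups well is not enough.

**Proposition 2.1.** *Consider \(I\ge2\) identical queues with buffers of size two, \(\lambda_i=\nu_i=1\), and cost equal to queue length. Then \(J^*\le 3/2-1/64\), whereas the right side of (3) is at least \(3/2\) for every partition into two or more groups.*

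### 2.3. Reformulating the System

Our first reformulation, *bundling*, has parameters \((W,\gamma,\delta)\). Two classes with \(w_i\le W\) lie in the same *cell* if they have the same \(B_i\) and the entries of \(P_i\), \(Q_i\), and \(R_i/W\) agree after rounding down to multiples of \(\gamma\). The number of cells is bounded in terms of \(B\) and \(\gamma\).

Call a class *light* if \(\rho_i<\delta/5\), and suppose all light classes have \(w_i\le W\). In each cell, list the light classes by decreasing arrival rate. Cut the list into consecutive batches, closing a batch as soon as its load reaches \(\delta/5\), and discard any unfinished batch. Replace each batch by a single class, called a *bundle*. The bundle has the load of the batch and the data \((\lambda,P,Q,R)\) of its first member; these determine its \(\nu\) and \(r\).

Our second reformulation, *truncation*, has parameters \((K,\beta)\). All efforts are multiplied by \(1-\beta\), and a class at level \(0\) may not be served while \(K\) classes have positive levels. Starting from the all-zero state, the truncated DP has at most \((IB+1)^K\) states. As in the quasi-strong formulations of BH, few classes are tracked, but here their identities vary over time.

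### 2.4. Summary of Reformulations

The algorithm tries a bounded number of parameter choices and keeps the best. For each choice it does the following.

(i) It reserves a small constant effort for classes with small load and very large \(w_i\), and omits one intermediate range of \(w_i\).

(ii) It bundles the remaining light classes.

(iii) It solves the truncated DP by linear programming.

## 3. Approximation Results

### 3.1. Main Result

**Theorem 3.1. (Approximation Scheme)** *Fix \(B\ge2\) and \(\epsilon\in(0,1)\). There is a deterministic algorithm that takes rational data satisfying Assumption 2.1, with any numbers of classes and servers, and runs in time polynomial in the binary length of the input. It returns a number \(\underline J\) and a policy \(\mu\) with*
\[
(1-\epsilon)J^*\le \underline J\le J_\mu .
\]
*The policy is randomized and has memory. In each period of the uniformized system it uses a polynomial expected number of random draws and real arithmetic operations, including exponentials.*

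Thus \(\underline J/(1-\epsilon)\) is an upper bound on the savings of every policy, and it has no sampling error.

### 3.2. Analysis of the Reformulations

A *source system* is a collection of classes run from the all-zero state under a stationary policy. Let \(\mathcal S\) be a subset of its classes, receiving total effort \(a(t)\). Let \(\mathcal T\) be a separate set of classes with independent randomness.

We say that \(\mathcal T\) *replaces \(\mathcal S\) with loss \(\zeta\)* if some policy for \(\mathcal T\) observes the source, uses total effort at most \(a(t)\) at every time, and saves at least the savings of \(\mathcal S\) minus \(\zeta\). In that case we can simulate \(\mathcal S\) and spend its effort on \(\mathcal T\), without affecting the other source classes.

**Proposition 3.1. (Replacement)** *For all \(W,\zeta>0\) there are \(\gamma,\delta>0\), depending only on \(B,W,\zeta\), with the following property. Suppose that:*

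*(i) every class in \(\mathcal S\cup\mathcal T\) has \(w_i\le W\) and \(\rho_i\le\delta\);*

*(ii) for every cell and every interval of arrival rates, the loads of \(\mathcal S\) and \(\mathcal T\) in that cell and interval differ by at most \(\delta\).*

*Then \(\mathcal T\) replaces \(\mathcal S\) with loss \(\zeta\), in every source system.*

The hypotheses are symmetric, so the proposition yields both a bound and a policy. They restrict neither the total load nor the range of arrival rates.

**Proposition 3.2. (Truncation)** *For each \(\delta>0\) there is \(\Gamma=\Gamma(B,\delta)\) such that, if all classes have \(\rho_i\ge\delta\) and \(G_i\le1\), truncation lowers the optimal savings by at most*
\[
\Gamma\Big(\beta+\frac{B^2}{\delta K}\Big).
\]

The reason is visible in (1): one server can keep only \(B^2/\delta\) such classes above level \(0\) on average.

## 4. Application to Multiclass Queues and Machine Repair

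In the queue of BH, class \(i\) holds \(x_i\le B_i\) customers at cost rate \(c_i(x_i)\ge0\). With \(y_i=B_i-x_i\), Assumption 2.1 holds whenever \(B_i\le B\) and \(c_i\) is nondecreasing. Convexity is not needed. The optimal average cost is \(C^*=\sum_ic_i(B_i)-J^*\).

**Corollary 4.1.** *Fix \(B\) and \(\epsilon\), and consider the single-server queue with buffers at most \(B\) and nonnegative, nondecreasing costs.*

*(i) A policy with average cost at most \(C^*+\epsilon J^*\) can be computed in polynomial time.*

*(ii) Fix also \(\chi\ge1\). Suppose \(\sum_i\rho_i\ge1+1/\chi\), and the ratios \(c_i(B_i)/\rho_i\) are positive and within a factor \(\chi\) of each other. Then a policy with average cost at most \((1+\epsilon)C^*\) can be computed in polynomial time.*

Three other cases of Theorem 3.1 are worth recording.

- With \(B_i=1\), the model is the preemptive machine repairman problem with arbitrary failure and repair rates, and savings are weighted uptime.
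- With \(r_i(y)=v_i\lambda_i1_{\{y>0\}}\) and \(v_i\ge0\), savings are the weighted throughput of a queue with bounded buffers.
- If \(Q_i\) restores the top level, we obtain multistate machines with perfect repair and no separate repair charge.

## 5. Conclusion

For bounded, monotone, deteriorating classes, optimal average savings can be approximated to any fixed relative accuracy in polynomial time. Grouped Lagrangian relaxations cannot achieve this, but merging classes by arrival rate and tracking a changing subset can.

We leave open unbounded buffers, discounted costs from a general initial state, and relative guarantees for cost without overload. It would also be useful to learn whether value functions of the bundled system make good penalties in information relaxations.

## A. Proofs and Detailed Derivations

### A.1. Standard Results and Conventions

The all-zero state is reachable under every policy, so the original and truncated DPs are unichain. Their average reward optimality equations have solutions, and linear programming yields optimal stationary policies (Puterman 1994, Ch. 8). Dynkin's formula then shows that policies with memory or auxiliary simulations do no better. We start all systems at the all-zero state, since a policy can idle until it is reached.

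Each event carries an independent uniform *mark*, and the new level is the corresponding quantile of the relevant row of \(P_i\) or \(Q_i\). Events with a common mark preserve the order of two levels. Call an arrival *strong* if its mark is at most \(1/B\), and a completion *strong* if its mark exceeds \(1-1/B\). A strong arrival lowers every positive level, and a strong completion raises every level below \(B_i\).

The letter \(C\) denotes constants depending only on \(B\). The norm \(|\cdot|\) and distances are \(\ell_1\).

### A.2. Proof of Proposition 3.2

An *episode* of a class starts at a completion that finds it at level \(0\). It ends when the level is next \(0\), possibly at once. Let \(k(t)\) count its completions up to time \(t\), including the first.

**Lemma A.1.** *There is \(\Gamma=\Gamma(B,\delta)\) such that, if \(\rho_i\ge\delta\), then under any policy and given the history before an episode,*
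\[
\mathbb E\int_{\text{episode}}k(t)\,r_i(y_i(t))\,dt\le \Gamma G_i/\nu_i .
\]

*Proof.* Drop the index \(i\) from \(\lambda,\nu,\rho,r,G\). Generate completions from marked *tokens* that arrive at rate \(\nu\) and are used with probability \(a_i(t)\). Put \(q:=\nu/(\nu+\lambda/B)\). Let \(r^{(j)}\) be the mean of \(r\) after \(j\) completions from level \(0\), with no arrivals.

Under constant effort one, the last \(j\) events are all completions with probability \((1+\rho)^{-j}\ge(q/B)^j\). Monotonicity gives \(r^{(j)}\le(B/q)^jG\). Also \(r(B_i)\le B^Br^{(B)}\), because \(B\) strong completions reach the top. Hence
\[
r^{(j)}\le CGq^{-\min(j,B)}.
\]

Stage \(n\ge0\) runs from the \(n\)th token after the start of the episode to the next token. A stage contains fewer than \(B\) strong arrivals with probability
\[
\pi:=1-(1-q)^B\le\min\Big\{Bq,\ 1-\Big(\frac{\delta}{B+\delta}\Big)^B\Big\}.
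\]
The episode reaches stage \(n\) only if this happens in all \(n\) earlier stages. It then remains in stage \(n\) at most until the next token or the \(B\)th strong arrival, a time with mean at most \(Bq/\nu\). Meanwhile \(k\le n+1\), and the level is at most the level obtained by applying all \(n+1\) token marks to \(0\).

The earlier stages, this waiting time, and the token marks are independent. Stage \(n\) therefore contributes at most
\[
(n+1)\pi^n\frac{Bq}{\nu}r^{(n+1)}\le \frac{CG}{\nu}(n+1)\pi^{(n-B+1)^+}.
\]
Summing over \(n\) proves the lemma. ∎

Now simulate an optimal stationary policy, sharing the real arrivals and their marks. Let \(n(t)\) count the simulated classes with positive level.

A class at simulated level \(0\) is *followed* exactly when \(n(t)<K\). A followed class receives \(1-\beta\) times its simulated effort and shares its completions with the simulation. The simulation generates the remaining completions privately. A private completion ends the following for the rest of that episode. Classes that are not followed receive no effort.

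Real levels never exceed simulated levels, and the two agree for followed classes. The real policy is thus feasible for the truncated DP.

Episodes of class \(i\) start at rate at most \(\nu_ia_i\). By Lemma A.1, (1), and Markov's inequality, those starting when \(n\ge K\) carry savings of at most
\[
\Gamma\langle1_{\{n\ge K\}}\rangle\le\Gamma B^2/(\delta K).
\]
In any other episode, given the simulated path, a private completion has occurred by time \(t\) with probability at most \(\beta k(t)\). Lemma A.1 bounds the resulting loss by \(\Gamma\beta\). ∎

### A.3. Implementing a Fluid Plan

Fix \(\eta\in(0,1)\) and put \(L(\eta):=B^2(2B/\eta)^{B^2}\).

A *shadow* of class \(i\) is a simulated level \(z_i\) that shares the arrivals of the class. It has completions at a rate \(\nu_ib_i(t)\), and it may make further jumps called *corrections*. Given a process \(\theta(t)\in[0,1]\), the real class *follows* the shadow as follows.

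- It receives effort \((1+\eta)\theta b_i\).
- Each real completion is shared with the shadow with probability \(1/(1+\eta)\), and is otherwise called *extra*.
- The shadow has private completions at rate \(\nu_i(1-\theta)b_i\).

The law of the shadow does not depend on \(\theta\). A *disturbance* is a correction or a private completion.

**Lemma A.2.** *The inequality \(y_i\ge z_i\) can be destroyed only by a disturbance. Moreover, \(\lambda_i\langle1_{\{y_i<z_i\}}\rangle\) is at most \(L(\eta)\) times the long-run rate of disturbances.*

*Proof.* The first claim follows from monotonicity. Call a real event *good* if it is a strong arrival or a strong extra completion. Given the past, each real event is good with probability at least \(\eta/(2B)\).

Consider \(B^2\) consecutive good events with no disturbance among them. If they include \(B\) arrivals, the shadow reaches \(0\). Otherwise they include \(B\) consecutive completions, and the real class reaches the top. In either case \(y_i\ge z_i\) is restored.

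Hence, between successive disturbances, at most \(L(\eta)\) arrivals find \(y_i<z_i\) in expectation. Such arrivals have intensity \(\lambda_i1_{\{y_i<z_i\}}\). ∎

Represent a distribution of levels by its coordinates \(1,\dots,B_i\), so that it lies in \(\Delta:=\{p\ge0:|p|\le1\}\). For a row vector \(f\) indexed by \(0,\dots,B_i\), define
\[
\Phi_i(p,f):=p(P_i-\mathrm{Id})+f(Q_i-\mathrm{Id}),
\]
restricted to positive levels. The coordinate \(p(0)\) is irrelevant, because arrivals fix level \(0\). If a class with distribution \(p\) receives effort \(\rho_if(y)/p(y)\) at level \(y\), then \(p'=\lambda_i\Phi_i(p,f)\).

A *plan* for \(\mathcal T\) consists of bounded processes \((p_i,f_i)\) adapted to the source, with \(p_i\) Lipschitz in time, \(f_i\ge0\), and \(\sum_i\rho_i|f_i|\le a\). Its *value* \(\Pi\) is the lower long-run expected average of \(\sum_i\rho_i\,p_i\cdot R_i\). Its *defect* and *violation* are
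\[
D:=\sum_i\rho_i\big\langle|p_i'/\lambda_i-\Phi_i(p_i,f_i)|\big\rangle,
\qquad
V:=\sum_i\rho_i\langle\operatorname{dist}(p_i,\Delta)\rangle .
\]

**Lemma A.3.** *Suppose all classes in \(\mathcal T\) have \(w_i\le1\) and \(\rho_i\le\delta\), and let \(M=\rho(\mathcal T)\). Suppose a plan satisfies \(|f_i|\le F\) and \(\langle|p_i'/\lambda_i|^2\rangle\le F^2\) for all \(i\), where \(F\ge1\). For \(0<\kappa\le\eta/(2B+2)\), some policy with total effort at most \(a(t)\) saves at least*
\[
(1-\eta)\Pi-CL(\eta)\Big(D+V+\kappa M+F\sqrt{MV/\kappa}+\sqrt{\delta F/\kappa}\Big). \tag{4}
\]

*Proof.* Let \(q_i\) be the Euclidean projection of \((1-\eta)p_i+2\kappa\mathbf 1\) onto the distributions that give every level, including \(0\), probability at least \(\kappa\). The projection is 1-Lipschitz, and it changes nothing when \(\operatorname{dist}(p_i,\Delta)\le\kappa\). Thus
\[
|q_i-(1-\eta)p_i|\le C\big(\kappa+\operatorname{dist}(p_i,\Delta)\big). \tag{5}
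\]

Put \(d_i:=q_i'/\lambda_i-\Phi_i(q_i,(1-\eta)f_i)\). At almost every time with \(\operatorname{dist}(p_i,\Delta)\le\kappa\), we have \(|d_i|\le|p_i'/\lambda_i-\Phi_i(p_i,f_i)|+C\kappa\). At almost every other time, \(|d_i|\le C(|p_i'/\lambda_i|+F)\). The Markov and Cauchy–Schwarz inequalities give
\[
\sum_i\rho_i\langle|d_i|\rangle\le D+C\kappa M+CF\sqrt{MV/\kappa}. \tag{6}
\]

Extend \(d_i\) to level \(0\) so that its coordinates sum to zero. Start independent shadows with laws \(q_i(0)\), and set
\[
b_i:=(1-\eta)\rho_if_i(z_i)/q_i(z_i).
\]
From level \(y\), make corrections at rate \(\lambda_id_i^-(y)/q_i(y)\), to a level drawn in proportion to \(d_i^+\). Given the source path, the shadows are independent Markov chains with bounded rates, and \(q_i\) solves their forward equations. So \(z_i(t)\) has conditional law \(q_i(t)\), and its mean correction rate is at most \(C\lambda_i|d_i|\).

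Let \(b=\sum_ib_i\). Given the source path, \(b\) has mean at most \((1-\eta)a\). Its variance is at most \(\delta F/\kappa\), because each \(b_i\le\delta F/\kappa\). Let the real classes follow their shadows with \(\theta:=\min\{1,(1-\eta)a/b\}\), taking \(\theta=1\) if \(b=0\). Their total effort is at most \(a\), and
\[
\mathbb E[(1-\theta)b]\le\sqrt{\delta F/\kappa}.
\]

Class \(i\) loses at most \(\rho_i1_{\{y_i<z_i\}}\) relative to its shadow. Summing the estimate of Lemma A.2 over classes, the total loss is at most
\[
CL(\eta)\Big(\sum_i\rho_i\langle|d_i|\rangle+\sqrt{\delta F/\kappa}\Big).
\]
Together with (5) and (6), this proves (4). ∎

### A.4. Proof of Proposition 3.1

Rescale rewards so that \(W=1\), and assume \(\gamma,\delta,\zeta\le1\). For the next two lemmas, all of \(\mathcal S\cup\mathcal T\) lies in one cell. Let \((\Phi,R)\) be the data of any class in that cell, so that
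\[
|\Phi_i(p,f)-\Phi(p,f)|\le C\gamma(|p|+|f|).
\]

With \(e_y\) denoting a unit vector, define
\[
s:=\sum_{j\in\mathcal S}\rho_je_{y_j},\qquad
Z:=\sum_{j\in\mathcal S}e_{y_j}/\nu_j,\qquad
g:=\sum_{j\in\mathcal S}a_je_{y_j},
\]
omitting coordinate \(0\) from \(s\) and \(Z\). The source is a finite Markov chain, so these processes have long-run means, denoted by bars. We have \(|g|=a\) and, by (1), \(|\bar s|\le B^2\bar a\). The savings of \(\mathcal S\) are within \(C\gamma\bar a\) of \(\bar s\cdot R\), and are at most \(\min\{\rho(\mathcal S),B^2\bar a\}\).

Write \(dZ=h\,dt+dN\), where \(N\) is a martingale and \(h=\sum_j\Phi_j(\rho_je_{y_j},a_je_{y_j})\). Then
\[
|h-\Phi(s,g)|\le C\gamma(|s|+a). \tag{7}
\]
Define
\[
(\mathcal A_\lambda u)(t):=\lambda\int_0^te^{-\lambda(t-v)}u(v)\,dv,
\qquad
N_\lambda(t):=\lambda\int_0^te^{-\lambda(t-v)}dN(v).
\]
Suppose the classes in \(\mathcal S\) have loads at most \(\delta\) and arrival rates at least \(\lambda_0\). Then \(1/\nu_j\le\delta/\lambda_0\), so each coordinate of \(N\) has predictable quadratic variation rate at most \((\delta/\lambda_0)(|s|+a)\). The martingale isometry gives
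\[
\langle|N_\lambda|^2\rangle\le C\delta\lambda/\lambda_0. \tag{8}
\]

Put \(\varepsilon_0:=C_0(\eta+L(\eta)\gamma)\), for a sufficiently large constant \(C_0=C_0(B)\).

**Lemma A.4. (One time scale)** *For each \(\zeta'\in(0,1)\) there is \(\delta=\delta(B,\eta,\zeta')>0\) with the following property. If all loads are at most \(\delta\), all arrival rates lie in an interval \([\lambda,(1+\gamma)\lambda]\), and \(\rho(\mathcal T)\ge\rho(\mathcal S)-\delta\), then \(\mathcal T\) replaces \(\mathcal S\) with loss \(\varepsilon_0\bar a+\zeta'\).*

*Proof.* If \(\rho(\mathcal S)\le\zeta'\), idling suffices. Otherwise take \(\delta\le\zeta'/2\). If \(\rho(\mathcal T)>B^3+1\), discard classes until its load is in \([B^3,B^3+1]\). In all cases \(M=\rho(\mathcal T)\) lies in \([\zeta'/2,B^3+1]\).

Coordinatewise, \(\lambda Z\le s\le(1+\gamma)\lambda Z\). The process \(X:=\lambda\sum_jy_j/\nu_j\) satisfies \(|\lambda Z|\le X\le B|s|\). Its drift is at most
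\[
\lambda(B-|s|/B)\le\lambda(B-X/B^2).
\]
Variation of constants gives \(X\le B^3(1+|N_{\lambda/B^2}|)\). Since also \(|\lambda Z|\le\rho(\mathcal S)\), (8) yields
\[
\langle|s|^2\rangle\le C,\qquad \langle(|\lambda Z|-M)^+\rangle\le C\sqrt\delta .
\]

Use the same plan for every class in \(\mathcal T\):
\[
Mp:=\lambda Z-N_\lambda,\qquad Mf:=g.
\]
The jumps cancel, and \(Mp'=\lambda(h+N_\lambda)\). The process \(N_\lambda\) is bounded, because \(Z\) and \(h\) are. By (7),
\[
M|p'/\lambda_i-\Phi_i(p,f)|\le C\gamma(|s|+a)+C|N_\lambda|.
\]
Thus \(D\le C\gamma\bar a+C\sqrt\delta\) and \(V\le C\sqrt\delta\). Since \(N_\lambda\) has mean zero, \(\Pi\ge\bar s\cdot R-C\gamma\bar a\). Apply Lemma A.3 with \(F=C/M\), choosing first \(\kappa\) and then \(\delta\) small. ∎

A *window* is an interval \([2^l,2^{l+1})\) of arrival rates, with \(l\in\mathbb Z\). Call \(\mathcal T\) *\(\sigma\)-spread* if its load in each window is at most \(\sigma\).

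**Lemma A.5. (Many time scales)** *For each \(\zeta'\in(0,1)\) there is \(\sigma=\sigma(B,\eta,\zeta')>0\) with the following property. Suppose all loads are at most \(\sigma\), \(\mathcal T\) is \(\sigma\)-spread, and either*

*(a) \(\rho(\mathcal T)\ge B^2\), or*

*(b) \(\rho(\mathcal T)\ge\rho(\mathcal S)-\sigma\), and no arrival rate in \(\mathcal T\) exceeds any arrival rate in \(\mathcal S\).*

*Then \(\mathcal T\) replaces \(\mathcal S\) with loss \(\varepsilon_0\bar a+\zeta'\).*

*Proof.* We may assume \(\bar a>0\), \(\rho(\mathcal S)>\zeta'\), and \(\sigma\le\zeta'/2\). Write \(M=\rho(\mathcal T)\) and \(\mathcal A_i=\mathcal A_{\lambda_i}\). We first arrange that \(\zeta'/2\le M\le B^2+1\) and
\[
|s|\le M+\sigma,\qquad
\sum_{i\in\mathcal T}\rho_i\langle|\mathcal A_i\Phi(s,g)|\rangle\le C\gamma M\bar a+C\sqrt\sigma. \tag{9}
\]

In case (a), discard classes until \(M\in[B^2,B^2+1]\). Redefine \(s(t):=a(t)\bar s/\bar a\) and \(g(t):=a(t)\bar g/\bar a\). This preserves their means and the identity \(|g|=a\), and it gives \(|s|\le B^2\). Since \(Z\) is bounded, \(\bar h=0\). So (7) gives \(|\Phi(s,g)|\le C\gamma a\), and (9) follows.

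In case (b), we may assume \(M<B^2\), and \(|s|\le\rho(\mathcal S)\le M+\sigma\). Let \(\lambda_0\) be the smallest arrival rate in \(\mathcal S\). Then \(|Z|\le C/\lambda_0\), and integration by parts gives
\[
\mathcal A_ih=\lambda_i(Z-\mathcal A_iZ)-N_{\lambda_i}.
\]
Summing over windows gives \(\sum_i\rho_i\lambda_i/\lambda_0\le3\sigma\). Now (7) and (8) imply (9).

Next let \(\mathcal H_i:=\mathcal A_i-\mathcal A_i^2\). At frequency \(\omega\), its Fourier multiplier has modulus
\[
\frac{\lambda_i|\omega|}{\lambda_i^2+\omega^2}\le\min\Big\{\frac{\lambda_i}{|\omega|},\frac{|\omega|}{\lambda_i}\Big\}.
\]
Because \(\mathcal T\) is \(\sigma\)-spread, the \(\rho_i\)-weighted sum of the squared moduli is at most \(4\sigma\) for every \(\omega\). Let \(u\) be any process with \(|u|\le C\). Apply Plancherel's theorem pathwise to each coordinate of \(u1_{[0,T]}\), and then use Cauchy–Schwarz. This gives
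\[
\sum_i\rho_i\langle|\mathcal H_iu|\rangle\le C\sqrt\sigma. \tag{10}
\]
We use (10) only for functions of the source chain, for which all the averages are limits.

Put \(u:=\Phi(0,g)\), and use the plan
\[
Mp_i:=\mathcal A_i^2s+\mathcal H_iu,\qquad Mf_i:=g.
\]
Since \((\mathcal A_iv)'=\lambda_i(v-\mathcal A_iv)\), differentiation gives
\[
M\big(p_i'/\lambda_i-\Phi(p_i,f_i)\big)
=\mathcal H_is-2\mathcal H_iu-\Phi(\mathcal H_iu,0)-\mathcal A_i^2\Phi(s,g).
\]
Changing \(\Phi\) to \(\Phi_i\) on the left adds a term of average norm at most \(C\gamma\bar a\). By (9) and (10),
\[
D\le C\gamma\bar a+C\sqrt\sigma/M.
\]
The vector \(\mathcal A_i^2s\) is nonnegative with norm at most \(M+\sigma\), so \(V\le\sigma+C\sqrt\sigma/M\). Averaging preserves long-run means, so \(\Pi\ge\bar s\cdot R-C\gamma\bar a\). Apply Lemma A.3 with \(F=C/M\), choosing first \(\kappa\) and then \(\sigma\) small. ∎

We now prove the proposition by applying these lemmas to disjoint parts of \(\mathcal S\) and of \(\mathcal T\). The efforts of the parts of \(\mathcal S\) sum to at most one. Choose \(\eta\) and then \(\gamma\) so that \(\varepsilon_0\le\zeta/2\). The terms \(\varepsilon_0\bar a\) then total at most \(\zeta/2\). It remains to bound the other losses in each cell by \(\zeta_0:=\zeta/(2n_0)\), where \(n_0\) is the number of cells.

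Put \(\tau:=\zeta_0/12\). Take \(\sigma\le\tau\) from Lemma A.5 with \(\zeta'=\zeta_0\tau/(3B^2)\). Put \(n:=\lceil2B^2/\sigma\rceil\). Take \(\delta\le\sigma/(2n+2)\) from Lemma A.4 with \(\zeta'=\zeta_0/(3n\lceil1/\gamma\rceil)\). Fix a cell, and let \(M_l\) be the load of \(\mathcal T\) in that cell and window \(l\).

*Case 1: \(\sum_l\min(M_l,\sigma/2)\ge B^2\).* In each window, select classes of \(\mathcal T\) with total load between \(\min(M_l,\sigma/2)\) and \(\sigma\). By Lemma A.5(a), they replace all classes of \(\mathcal S\) in the cell.

*Case 2: the sum is below \(B^2\).* Call a window *dense* if \(M_l>\sigma/2\), and *sparse* otherwise. There are at most \(n\) dense windows. Divide each into \(\lceil1/\gamma\rceil\) equal intervals and apply Lemma A.4 to each interval. The additive losses total at most \(\zeta_0/3\).

The sparse windows contain \(\mathcal T\)-load less than \(B^2\). Scan them from high rates to low, closing a *run* of windows as soon as its \(\mathcal T\)-load reaches \(\tau\). The remaining sparse windows form a final run. There are at most \(B^2/\tau\) closed runs.

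Each run has \(\mathcal T\)-load at most \(\tau+\sigma/2\) and is a union of at most \(n+1\) intervals. By hypothesis (ii), its \(\mathcal S\)-load is at most \(\tau+\sigma\). Lemma A.5(b) therefore lets the \(\mathcal T\)-classes of each closed run replace the \(\mathcal S\)-classes of the preceding run. These additive losses total at most \(\zeta_0/3\).

Only the \(\mathcal S\)-classes of the last two runs remain. Their savings are at most \(2(\tau+\sigma)\le\zeta_0/3\). ∎

### A.5. Proof of Theorem 3.1 for One Server

Put \(\epsilon':=\epsilon/5\) and \(\rho_0:=1/(4B^3)\). Call a class *small* if \(\rho_i\le\rho_0\).

*Normalization.* Order the small classes by decreasing \(w_i\). Take the shortest prefix with load at least \(\rho_0\), or all small classes if there is no such prefix. Giving each of these classes effort \(2B^2\rho_i\) is feasible. By (2), this saves at least \(G_0:=\frac12\sum_{\text{prefix}}\rho_iw_i\).

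If all rewards vanish, there is nothing to prove. Otherwise rescale so that \(\max(G_0,G_1,\dots,G_I)=1\); then \(J^*\ge1\). For \(W>2/\rho_0\), the small classes with \(w_i>W\) have load below \(\rho_0\), since otherwise \(G_0>1\). They therefore lie in the prefix, and
\[
\rho(\{i\text{ small}:w_i>W\})\le2/W. \tag{11}
\]

*Parameters.* Set \(W_1:=3/\rho_0\). For \(j=1,\dots,\lceil1/\epsilon'\rceil\), make the following rational choices, which depend only on \(B\) and \(\epsilon\).

- Take \((\gamma_j,\delta_j)\) from Proposition 3.1 for \(W_j\) and loss \(\epsilon'\), with \(\delta_j\le1/W_j\).
- Take \(K_j\) and \(\beta_j\le\epsilon'/B^2\) so that the loss in Proposition 3.2, for load bound \(\delta_j/5\), is at most \(\epsilon'\).
- Set \(W_{j+1}:=W_j+2/\beta_j^2\).

*Algorithm.* For each \(j\), *reserve* the small classes with \(w_i>W_{j+1}\), and *omit* the small classes with \(W_j<w_i\le W_{j+1}\). Call the remaining classes the *core*. Its light classes are small, and so have \(w_i\le W_j\).

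Bundle and truncate the core, and compute its optimal savings \(\tilde J_j\) by linear programming. Let \(H_j:=\sum_{\text{reserved}}\rho_iw_i\). Return
\[
\underline J:=(1-\epsilon')\max_j(H_j+\tilde J_j)-\epsilon'.
\]
This takes polynomial time.

*Comparison with the bundles.* Each bundle has load in \([\delta_j/5,2\delta_j/5)\), so its \(G\) is at most \(\delta_jW_j\le1\). Within a cell, at most two batches straddle the endpoints of any interval of rates, and the discarded load is below \(\delta_j/5\). The light classes and the bundles therefore satisfy the hypotheses of Proposition 3.1, in both directions.

*The policy.* Give each reserved class constant effort \(\rho_i/\beta_j\). By (11), this uses effort at most \(\beta_j\). By (2), it saves at least \((1-\epsilon')H_j\). Run the optimal truncated policy with the bundles simulated, and replace the bundles by the light classes with loss \(\epsilon'\). For the maximizing \(j\), this gives \(J_\mu\ge\underline J\).

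The policy maintains \(O(I)\) simulated levels and linear filters, and the filters have closed forms between events. All simulated jump rates are at most a polynomial multiple of \(\sum_i(\lambda_i+\nu_i)\). Simulation by thinning therefore gives the stated cost per period.

*The bound.* The omitted sets for different \(j\) are disjoint. For some \(j\), they thus contribute at most \(\epsilon'J^*\) under an optimal stationary policy. The reserved classes contribute at most \(H_j\). The core contributes at most its own optimal savings, since the other classes can be simulated. By Propositions 3.1 and 3.2, those savings are at most \(\tilde J_j+2\epsilon'\).

Since \(J^*\ge1\), we obtain \(H_j+\tilde J_j\ge(1-3\epsilon')J^*\). Hence \(\underline J\ge(1-5\epsilon')J^*\). ∎

### A.6. Remaining Proofs

*Proof of Proposition 2.1.* Serving one queue whenever it is nonempty saves \(1\) with average effort \(2/3\). With two or more groups, the expression in (3) is therefore at least \(\ell+2(1-2\ell/3)^+\ge3/2\).

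For the upper bound, let \(n_1,n_2\) count the classes at levels \(1,2\). The savings rate plus the drift of \(\frac32n_1+\frac72n_2\) equals \(\frac32-d\). Here \(d=n_1/2\) when serving level \(0\), \(d=(n_1-1)/2\) when serving level \(1\), and \(d=(n_1+3)/2\) otherwise. Define \(\psi\) by

| \((n_1,n_2)\) | \((0,0)\) | \((1,0)\) | \((0,\ge1)\) | \((1,\ge1)\) | \(n_1\ge2\) |
|---|---|---|---|---|---|
| \(\psi\) | 0 | 1 | 3 | 6 | 13 |

When \(d=0\), the drift of \(\psi\) is \(1\) at \((0,0)\), \((1,0)\), and \((0,1)\). It is \(3+3n_2\) at \((0,n_2\ge2)\), and \(7n_2-6\) at \((1,n_2\ge1)\). In every other case \(d\ge1/2\), and the drift is at least \(-31\), the value for serving level \(1\) at \((2,0)\).

Thus \(64d\) plus the drift of \(\psi\) is always at least one. Averaging over time proves the claim. ∎

*Proof of Corollary 4.1.* Part (i) restates Theorem 3.1. For (ii), accepted arrivals balance departures, so \(\sum_i\rho_i\Pr(x_i<B_i)\le1\) under a stationary policy. Let \(v:=\min_ic_i(B_i)/\rho_i\). Then \(J^*\le\chi v\) and \(C^*\ge v(\sum_i\rho_i-1)\ge v/\chi\). Apply (i) with accuracy \(\epsilon/\chi^2\). ∎

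## B. Extension to Any Number of Servers

We first treat \(m\ge m_0\), for a constant \(m_0=m_0(B,\epsilon)\), and then \(m<m_0\).

### B.1. Many Servers

Whittle's relaxation maximizes \(\sum_i\pi_i\cdot r_i\) over distributions \(\pi_i\) and vectors \(0\le v_i\le\pi_i\), subject to
\[
\lambda_i\pi_i(P_i-\mathrm{Id})+\nu_iv_i(Q_i-\mathrm{Id})=0,\qquad \sum_i|v_i|\le m.
\]
This linear program has value \(J_W\ge J^*\). Take an optimal solution with \(v_i(B_i)=0\).

Give class \(i\) a stationary shadow, without corrections, with effort \(b_i=(1-\eta)v_i(z_i)/\pi_i(z_i)\), where \(0/0:=0\). By the Markov chain tree theorem (Anantharam and Tsoucas 1989), the stationary probability of a state in an irreducible finite chain is proportional to the sum, over spanning trees directed to that state, of the products of their rates. Apply this on the recurrent class. The factor \(1-\eta\) changes each stationary probability by a factor between \((1-\eta)^B\) and \((1-\eta)^{-B}\).

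Keep each class independently with probability \((1-\eta)^{B+1}\), and give the others zero effort. The shadows save at least \((1-\eta)^{2B+1}J_W\) in expectation. Their mean efforts \(u_i:=\mathbb Eb_i\) sum to at most \((1-\eta)^2m\).

Let the real classes follow the shadows, with \(\theta=1\) if \(\sum_ib_i\le(1-\eta)m\) and \(\theta=0\) otherwise. This is feasible. Given the entire path of any one shadow, Chebyshev's inequality shows, for large \(m\), that
\[
\Pr(\theta(t)=0)\le\xi:=\frac{m}{(\eta(1-\eta)m-1)^2}.
\]

If \(\rho_i\le\rho_0\), Lemma A.2 bounds the loss of class \(i\) by \(\xi L(\eta)w_iu_i\). By (1), \(u_i\le B^2\rho_i\). Giving each such class constant effort \(2B^2\rho_i\) with probability \(u_i/(2B^2\rho_i)\) is feasible in the relaxation. By (2), these classes satisfy \(\sum_iw_iu_i\le4B^2J_W\).

If \(\rho_i>\rho_0\), the real class can be below its shadow only after a private completion in the shadow's current episode. Lemma A.1 bounds its loss by \(\xi\Gamma(B,\rho_0)G_iu_i\). Giving each class effort one with probability \(u_i\) is feasible in the relaxation, so \(\sum_iG_iu_i\le J_W\).

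Consequently,
\[
J_\mu\ge\Big((1-\eta)^{2B+1}-\xi\big(4B^2L(\eta)+\Gamma(B,\rho_0)\big)\Big)J_W.
\]
Choose \(\eta\) and then \(m_0\) so that the factor is at least \(1-\epsilon\), and return \(\underline J=(1-\epsilon)J_W\).

### B.2. Boundedly Many Servers

For \(m<m_0\), enlarge \(B\) so that \(B\ge m_0\). Multiply every \(\nu_i\) by \(m\) and divide every effort by \(m\). This gives the single-server model with the additional constraints \(a_i\le1/m\). These constraints affect Appendix A in four places.

1. Define \(G_i\) using constant effort \(1/m\). In Lemma A.1, the probability \((1+\rho)^{-j}\) becomes \((1+m\rho)^{-j}\ge(q/B^2)^j\), which changes only \(C\).
2. The efforts in Lemma A.3 are at most \(2\delta F/\kappa\). In Lemmas A.4 and A.5, the load bound is chosen after \(\kappa\) and the bound on \(F\), so these efforts can be made at most \(1/m\).
3. The constant efforts in Section A.5 are at most \(2B^2\rho_0\) or \(\beta_j\), and both are below \(1/m\).
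4. An action in the truncated DP is a set of at most \(m\) classes. There are polynomially many such sets.

The rest of the argument is unchanged. This completes the proof of Theorem 3.1. ∎
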